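# Convex Hull Membership Oracles: Optimal Space and Sublinear Queries in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle for Convex Hull Membership (CHM) stores a set $S$ of $n$ points in the unit ball of $\mathbb R^m$ and distinguishes queries $p\in conv(S)$ from queries at distance at least $\varepsilon$ from $conv(S)$. We determine the space this requires. For $m\ge C\log n$ and $n^{-1/14}\le\varepsilon\le\varepsilon_0$, where $C,\varepsilon_0$ are absolute constants, it is
$$\Theta\big(n\cdot\min\{m,\varepsilon^{-2}\log n\}\cdot\log(1/\varepsilon)\big)$$
bits. When $m\ge\varepsilon^{-2}\log n$, we also prove that the optimal table size for a constant number of memory probes is $n^{\Theta(1/\varepsilon^2)}$. Both lower bounds are unconditional and allow randomization and unlimited computation. We then show that, for fixed $\varepsilon$, the Spherical Triangle Algorithm can answer a query in time sublinear in $n$, although its normalization of $S$ depends on the query. As a consequence, all vertices of a $\gamma$-robust convex hull can be computed exactly in $O(mn\log n+n^{2-\tau})$ time, where $\tau>0$ depends only on $\gamma$.

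## 1 Introduction

Let $S=\{v_1,\dots,v_n\}\subset\mathbb R^m$. *Convex Hull Membership* (CHM) asks whether a point $p$ belongs to $conv(S)$. The problem contains linear separability and, for bounded systems, LP feasibility. Often the same set is queried many times. An example is the *irredundancy problem*, in which each point of $S$ is tested against the others in order to find the vertices of $conv(S)$. One then wants to preprocess $S$ into an *oracle*, and asks how small and how fast the oracle can be.

Kalantari's *Triangle Algorithm* (TA) [14] finds an $\varepsilon$-approximate solution or a separating hyperplane in $O(1/\varepsilon^2)$ iterations. Kalantari and Zhang [16] proposed the *Spherical-TA* as an oracle for high dimensions. It runs the TA on the unit vectors $(v_i-p)/\|v_i-p\|$. With stored inner products an iteration costs $O(n+m)$, and they gave a condition under which $O(1/\varepsilon)$ iterations suffice. Accelerated methods need $O(\sqrt{\log n}/\varepsilon)$ iterations unconditionally, but read all of $S$ in each one, see [15]. Two questions remain. Must a query examine every point? And is the quantity $1/\varepsilon^2$ a feature of these algorithms, or of the query problem itself?

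In fixed dimension, Arya, da Fonseca and Mount [6] give an optimal oracle, with $O(\log(1/\varepsilon))$ query time and $O(\varepsilon^{-(m-1)/2})$ space. In high dimensions the known oracles use nearest neighbor search. Har-Peled, Kumar, Mount and Raichel [12] give such a reduction with error proportional to the diameter of $S$. See also [25] for the Frank–Wolfe method and [3] for polytopes given by inequalities. Tight lower bounds are known for related problems. Nearest neighbor search with approximation $1+\varepsilon$ and a constant number of probes needs $n^{\Theta(1/\varepsilon^2)}$ cells [4]. Storing all inner products to within $\varepsilon$ needs $\Theta(n\varepsilon^{-2}\log n)$ bits in high dimensions [2].

These lower bounds do not transfer directly to CHM. A membership oracle returns one bit, and it is obliged to accept only points that lie exactly in the hull. Thus, to extract information about $S$, one must produce points of $conv(S)$ without already having that information. To our knowledge, no matching lower bounds were known for CHM in high dimensions.

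This article makes three contributions. First, we determine the number of bits needed by a membership oracle up to a constant factor (Theorem 5). Random projection followed by rounding is optimal among all forms of data reduction. In particular, membership costs more than storing all inner products to the same accuracy, by a factor of order $\log(1/\varepsilon)$. Second, we prove that in high dimensions an oracle making $t$ probes needs $n^{\Omega(1/(t\varepsilon^2))}$ cells, which is tight for constant $t$ (Theorem 4). So in neither measure can $1/\varepsilon^2$ be replaced by $1/\varepsilon$. Third, we implement the Spherical-TA in sublinear time (Theorem 6). The spherical guarantee distinguishes a robust vertex from redundant points arbitrarily close to it, which an error proportional to the diameter cannot do. This gives an exact subquadratic algorithm for robust irredundancy in every dimension (Theorem 7).

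Section 2 collects the known results that we use. Section 3 defines oracles and gives two simple upper bounds. Section 4 proves the lemma on Gaussian averages behind both lower bounds, which follow in Sections 5 and 6. Section 7 describes the sublinear Spherical-TA, and Section 8 applies it to irredundancy. We end with open problems.

## 2 A Summary of Spherical-TA and Other Tools

Norms are Euclidean, $\log$ is the natural logarithm, and information is measured in bits. For $v\ne p$ write $\widehat v=(v-p)/\|v-p\|$. Given an iterate $p'$ in the convex hull of the $\widehat v_i$, a *pivot* is a $\widehat v$ with $p'^T\widehat v\le\|p'\|^2/2$. The next iterate $p''=Nearest(0;p'\widehat v)$ is the point of the segment $p'\widehat v$ closest to the origin.

**Proposition 1** [14, 16]. *With any choice of pivots, $\|p'\|\le\varepsilon$ after at most $\lceil16/\varepsilon^2\rceil$ iterations.*

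Indeed, $\|p'\|^2-\|p''\|^2=(\|p'\|^2-p'^T\widehat v)^2/\|p'-\widehat v\|^2\ge\|p'\|^4/16$. So each iteration increases $\|p'\|^{-2}$ by at least $1/16$.

**Theorem 1** (Equivalence) [16]. *Let $p\notin S$. Then $p\in conv(S)$ if and only if $0\in conv\{\widehat v_i\}$. If a convex combination satisfies $\|\sum\alpha_i\widehat v_i\|\le\varepsilon$, then weights proportional to $\alpha_i/\|v_i-p\|$ give a point of $conv(S)$ within $\varepsilon\max_i\|v_i-p\|$ of $p$.* ∎

**Theorem 2.**

(i) (Maurey, see [23]) *If $\|v\|\le R$ for all $v\in S$, every point of $conv(S)$ is within $R/\sqrt q$ of an average of $q$ points of $S$, repetitions allowed.*

(ii) (Johnson–Lindenstrauss [13], Gaussian form) *Let $\Pi$ have $k$ rows and independent $N(0,1/k)$ entries. Fix a set of at most $M$ vectors, $M\ge2$, and suppose $\zeta=C_1\sqrt{\log M/k}\le1$, where $C_1$ is an absolute constant. With probability at least $1-1/M$, all $a,a'$ in the set satisfy $|(\Pi a)^T\Pi a'-a^Ta'|\le\zeta\|a\|\|a'\|$.*

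(iii) (Hypercontractivity [20]) *Let $y,y'$ be jointly Gaussian standard vectors with $\mathbb E\,y'y^T=\rho I$, $0\le\rho\le1$. For every measurable $Q$, $\Pr[y\in Q,\ y'\in Q]\le\Pr[y\in Q]^{2/(1+\rho)}$.* ∎

A *$c$-approximate nearest neighbor* of a query is a data point whose distance from it is at most $c$ times the minimum.

**Theorem 3** (Nearest Neighbor Search).

(i) [5, 11] *Fix $c>1$ and $\rho_q,\rho_u\ge0$ with $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}$. Any $g$ points in $\mathbb R^m$ can be preprocessed in polynomial time into space $mg^{1+\rho_u+o(1)}$, so that a $c$-approximate nearest neighbor of any fixed query is found with probability at least $2/3$ in time $mg^{\rho_q+o(1)}$.*

(ii) [1] *Fix $\eta\in(0,1/2)$. Given $g$ data points and $g$ queries in $\{1,\dots,\Delta\}^m$, a randomized algorithm finds $(1+\eta)$-approximate nearest neighbors of all queries in time $(mg+g^{2-\tau_0})\,\mathrm{polylog}(g\Delta)$, where $\tau_0=\Omega(\eta^{1/3}/\log(1/\eta))$.* ∎

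In both parts the failure probability can be reduced by repeating and keeping the closest answer.

## 3 Membership Oracles and Two Upper Bounds

**Definition 1.** An *$\varepsilon$-oracle* encodes each set $S$ of at most $n$ points in the unit ball of $\mathbb R^m$ as a bit string, and answers a query $p$ without further access to $S$. For each fixed $S$ and $p$, with probability at least $2/3$, it answers "in" if $p\in conv(S)$ and "out" if $dist(p,conv(S))\ge\varepsilon$. Encoding and querying are arbitrary measurable maps, and share a random string that is not charged.

In the *cell-probe model* the encoding consists of $s$ cells of $w$ bits, of which a query reads $t$, adaptively.

A constant number of independent copies reduces the error to $1/100$. Throughout, we set
$$\kappa=\min\{\varepsilon^{-2},\ m/\log n\}.$$
The following bounds are routine consequences of Theorem 2.

**Proposition 2.** *Let $n\ge10$ and $\varepsilon\le1/2$.*

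(i) *There is an $\varepsilon$-oracle with $O(n\kappa\log n\log(1/\varepsilon))$ bits.*

(ii) *There is an $\varepsilon$-oracle with $n^{O(1/\varepsilon^2)}$ one-bit cells that makes one probe.*

*Proof.* Let $q=\lceil64/\varepsilon^2\rceil$ and let $\Pi$ have $k=O(q\log n)$ rows. By Theorem 2(ii), with probability at least $1-1/n$, $\Pi$ preserves within a factor of two the norm of every $v\in S$ and of every $p-y$, where $y$ is an average of $q$ points of $S$. If $dist(p,conv(S))\ge\varepsilon$, Theorem 2(i) applied to $\Pi S$ then gives
$$dist(\Pi p,conv(\Pi S))\ge\varepsilon/2-2/\sqrt q\ge\varepsilon/4 .$$
Fix a maximal $(\varepsilon/16)$-separated set $\mathcal N\subset\mathbb R^k$.

(i) Store the point of $\mathcal N$ nearest to each $\Pi v$, using $O(k\log(1/\varepsilon))$ bits for each. Answer "in" when $\Pi p$ is within $\varepsilon/16$ of the hull of the stored points. If $m<k$, omit the projection.

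(ii) Mark the points of $\mathcal N$ within $\varepsilon/16$ of $conv(\Pi S)$. Each is within $5\varepsilon/16$ of some $\Pi y$, so by volume at most $n^q11^k$ are marked. Hash $\mathcal N$ at random into a table ten times this size, and set the bits of the marked points. A query reads the bit of the point of $\mathcal N$ nearest to $\Pi p$. That point is marked if $p\in conv(S)$. If $p$ is far, it is unmarked, and its bit is set with probability at most $1/10$. ∎

## 4 Averages of Gaussian Points

Let $\mu$ be the standard Gaussian measure, in any dimension. A *Gaussian array* $A=(a_{g,b,i})$ consists of independent samples from $\mu$, indexed by $g\le G$, $b\le k$ and $i\le N$. Let $\nu_A$ be the distribution of
$$y=\frac1{\sqrt k}\sum_{b=1}^k a_{g,b,i_b},\tag{1}$$
where $g,i_1,\dots,i_k$ are uniform and independent. Thus $y/\sqrt k$ lies exactly in the convex hull of the array. The next lemma shows that these points nevertheless give nearly full measure to any fixed set that is not too small. It is a variant of Wyner's soft covering lemma [24].

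**Lemma 1.** *Let $Q$ be a measurable set with $\mu(Q)\ge(k/N)^{k/2}$, and let $\theta\in(0,1)$. Then*
$$\Pr_A[\nu_A(Q)\le(1-\theta)\mu(Q)]\le e^{-\theta^2G/(2e)} .$$

*Proof.* Put $\alpha=\mu(Q)$. Let $\xi_g$ be the fraction of tuples $(i_1,\dots,i_k)$ for which (1) lies in $Q$. The $\xi_g$ are independent, have mean $\alpha$, and average to $\nu_A(Q)$.

Two independent tuples agree in $J$ positions, where $J$ is binomial with parameters $k$ and $1/N$. Given the tuples, their sums (1) are standard Gaussian vectors with correlation $J/k$. By Theorem 2(iii) and $2/(1+\rho)\ge2-2\rho$,
$$\mathbb E\,\xi_g^2\le\alpha^2\,\mathbb E\,\alpha^{-2J/k}\le\alpha^2\Big(1+\frac{\alpha^{-2/k}}N\Big)^k\le\alpha^2\Big(1+\frac1k\Big)^k\le e\alpha^2 .$$
Since $\xi_g\ge0$, for $\lambda>0$ we have $\mathbb E\,e^{-\lambda\xi_g}\le\exp(-\lambda\alpha+e\lambda^2\alpha^2/2)$. By Markov's inequality the probability in the statement is at most $\exp\big(G(-\lambda\theta\alpha+e\lambda^2\alpha^2/2)\big)$. Take $\lambda=\theta/(e\alpha)$. ∎

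## 5 Oracles with Few Probes and their Complexity

We use the rectangle method of Miltersen, Nisan, Safra and Wigderson [19]. Hypercontractivity was used in cell-probe bounds for nearest neighbors in [22].

**Theorem 4** (Table Size). *There is an absolute constant $C$ such that the following holds for large $n$, $\varepsilon\le1/8$ and $m\ge64\log n$. Every $\varepsilon$-oracle with $s\ge2$ cells of $w$ bits and $t\ge1$ probes satisfies*
$$t\,w\,s^{Ct/\kappa}\ \ge\ \frac n{C\kappa^2}.$$
*In particular, if $\varepsilon\ge n^{-1/14}$, $m\ge\varepsilon^{-2}\log n$ and $tw\le\sqrt n$, then $s\ge n^{\Omega(1/(t\varepsilon^2))}$.*

*Proof.* Reduce the error to $1/100$. The oracle now makes $t'=O(t)$ probes, each with $s$ possible addresses. Put
$$k=\lfloor\kappa/64\rfloor\ge1,\qquad N=\big\lceil k(16s^{t'})^{2/k}\big\rceil,\qquad G=\lfloor n/(kN)\rfloor .$$
It suffices to prove $G<16(t'w+4)$, since then $n=O(kNtw)=O(k^2tw\,s^{2t'/k})$. Suppose otherwise.

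*The instances.* Let $A$ be a Gaussian array in $\mathbb R^m$. Let $S$ consist of its entries divided by $2\sqrt m$, and let $p=y/(2\sqrt{km})$. With probability $1-o(1)$, $S$ lies in the unit ball. When it does not, we use a fixed table.

Under the *inside* distribution, $y$ is drawn from $\nu_A$. Then $p$ is an average of $k$ points of $S$.

Under the *outside* distribution, $y$ is drawn from $\mu$ independently of $A$. Let $u=y/\|y\|$. With probability $1-o(1)$ we have $\|y\|\ge\sqrt m/2$ and $u^Ta\le2\sqrt{\log n}$ for all entries $a$. In that case
$$dist(p,conv(S))\ge\frac1{4\sqrt k}-\sqrt{\frac{\log n}m}\ge\frac1{8\sqrt k}\ge\varepsilon .$$

Let $e_{in}$ be the probability of answering "out" under the inside distribution, and $e_{out}$ that of answering "in" under the outside distribution. We can fix the random string so that $e_{in}+e_{out}\le1/10$.

*Rectangles.* A *transcript* lists the probed addresses, their contents and the answer. The pairs $(y,A)$ producing a given transcript form a product set $Q\times D$. Call it *large* if
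$$\mu(Q)\ge\frac1{16s^{t'}}\quad\text{and}\quad\Pr[D]\ge\frac{2^{-t'w}}8 .$$
For fixed $A$ at most $2s^{t'}$ transcripts occur, and for fixed $y$ at most $2^{t'w}$ occur. Hence, under the outside distribution, each of the two conditions fails with probability at most $1/8$. The large rectangles with answer "out" therefore have outside probability at least $3/4-e_{out}$.

For a large rectangle, $\mu(Q)\ge(k/N)^{k/2}$. By Lemma 1, $\nu_A(Q)\ge\mu(Q)/2$ except with probability
$$e^{-G/(8e)}\le2^{-t'w-4}\le\Pr[D]/2.$$
So the inside probability of the rectangle is
$$\mathbb E[\mathbf 1_D(A)\,\nu_A(Q)]\ge\tfrac14\,\mu(Q)\Pr[D],$$
which is a quarter of its outside probability. Summing gives $e_{in}\ge(3/4-e_{out})/4$. This contradicts $e_{in}+e_{out}\le1/10$. ∎

**Remark 1.** For constant $t$, Theorem 4 matches Proposition 2(ii). The hard sets are independent Gaussian points, one of the two families used in the experiments of [16]. So the bound holds even when the points are well separated.

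## 6 The Space Complexity of CHM

We will hide $\Omega(\kappa\log n\log(1/\varepsilon))$ bits in each of $n/2$ points. The remaining points are public. They combine part of one secret with the query to form a sign vector $z$, and test $z$ against a fixed polytope. The test cannot be predicted from a small fraction of the coordinates of $z$, and learning each coordinate costs $\Omega(\log n)$ bits.

In this section $\delta=1/100$, and distances between distributions are in total variation.

### 6.1 The test polytope

**Lemma 2.** *There is an absolute constant $d_0\ge10^6$ such that for each $d\ge d_0$ there are a set $U$ of at most $2d^6$ points in the unit ball of $\mathbb R^d$ and a distribution $\nu$ on $\{\pm1\}^d$ with the following properties.*

(i) *If $z$ has distribution $\nu$, then $z/d\in conv(U)$ with probability at least $1-\delta$.*

(ii) *If $z$ is uniform, then $\max_{u\in U}z^Tu\le4/5$ with probability at least $1-\delta$.*

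(iii) *The marginal of $\nu$ on any set of at most $d/2000$ coordinates is within $\delta$ of uniform.*

*Proof.* Take a Gaussian array $A$ in $\mathbb R^d$ with $G=N=d^2$ and $k=\lfloor d/(1200\log d)\rfloor$. It has at most $d^5$ entries. Let $\mathbf h_1,\dots,\mathbf h_d$ be the standard basis, and put
$$U=\{\sqrt k\,a/d\pm0.7\,\mathbf h_b:\ a\text{ an entry of }A,\ b\le d\}.$$
Let $\nu$ be the distribution of $z=\mathrm{sign}(y)$ for $y$ drawn from $\nu_A$. We show that each requirement holds with probability $1-o(1)$ over $A$ as $d\to\infty$. To begin with, all entries have norm at most $2\sqrt d$ with this probability, and then $U$ lies in the unit ball.

(i) Averaged over $A$, the vector $y$ is standard Gaussian, and
$$\mathbb E|z_b-y_b|\le\big(2-2\sqrt{2/\pi}\big)^{1/2}<0.64.$$
By Chebyshev's inequality, $\|z-y\|_1\le0.7d$ with probability $1-O(1/d)$. In that case $z/d=y/d+(z-y)/d$ is the sum of an average of vectors $\sqrt k\,a/d$ and a point of $conv\{\pm0.7\,\mathbf h_b\}$. So it lies in $conv(U)$. Markov's inequality over $A$ gives (i).

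(ii) For fixed $z$, the variable $z^T(\sqrt k\,a/d)$ is $N(0,k/d)$. It exceeds $0.1$ with probability at most $e^{-d/(200k)}\le d^{-6}$. A union bound over the entries and Markov's inequality give (ii).

(iii) Let $Q$ be a set obtained by prescribing the signs of at most $d/2000$ coordinates. For large $d$,
$$\mu(Q)\ge2^{-d/2000}\ge d^{-k/2}\ge(k/N)^{k/2}.$$
There are at most $3^d$ such sets. By Lemma 1, all of them satisfy $\nu_A(Q)\ge(1-\delta)\mu(Q)$, except with probability $3^de^{-\delta^2d^2/(2e)}=o(1)$. This implies (iii). ∎

### 6.2 Masking a sign vector

The next proof is a one-way version of query-to-communication lifting. The partition is due to Göös, Pitassi and Watson [10]. See [8] for lifting with inner products.

**Lemma 3.** *Let $d$ and $\nu$ be as in Lemma 2, and let $2^{\ell/2}\ge d/\delta^2$. Let $X$ be uniform in $(\mathbb F_2^\ell)^d$, and let $W$ satisfy $I(X;W)\le10^{-6}d\ell$. Draw $Y$ uniformly from $(\mathbb F_2^\ell)^d$ and $z$ from $\{\pm1\}^d$, independently of each other and of $(X,W)$. Put*
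$$T_b=z_b(-1)^{X_b\cdot Y_b},\qquad b=1,\dots,d.\tag{2}$$
*Then the distributions of $(W,Y,T)$ for $z$ drawn from $\nu$ and for uniform $z$ are within $5\delta$.*

*Proof.* The variable $\log_2(2^{d\ell}\Pr[X\mid W])$ has mean $I(X;W)$. Its negative part has mean at most $1$, since $r\log_2(1/r)\le1$ on $(0,1]$. So it exceeds $K=(I(X;W)+1)/\delta$ with probability at most $\delta$.

Condition on a value of $W$, and discard the values of $X$ with probability greater than $2^{K-d\ell}$. While the remaining mass is at least $\delta$, remove a *piece* as follows. Choose a set $F\subseteq\{1,\dots,d\}$, as large as possible, and a value $\xi$, such that the remaining $x$ with $x_F=\xi$ carry at least a fraction $2^{-\ell|F|/2}$ of the remaining mass. These $x$ form the piece. The empty set always qualifies, so the choice is possible. Overall, $X$ lies in a piece with probability at least $1-2\delta$.

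The mass of a piece is at least $\delta2^{-\ell|F|/2}$ and at most $2^{K-\ell|F|}$. Hence
$$|F|\le2(K+7)/\ell\le d/5000+214\le d/2000 .$$
Now condition also on the piece. For nonempty $J$ disjoint from $F$, maximality implies that each value of $X_J$ has probability at most $2^{-\ell|J|/2}$. Put $\chi_b=(-1)^{X_b\cdot Y_b}$, and let $X'$ be an independent copy of $X$. Then
$$\mathbb E_Y\Big(\mathbb E_X\prod_{b\in J}\chi_b\Big)^2=\Pr[X_J=X'_J]\le2^{-\ell|J|/2}.$$
By Parseval's identity and the Cauchy–Schwarz inequality, the distance of $(Y,(\chi_b)_{b\notin F})$ from uniform is at most
$$\tfrac12\big((1+2^{-\ell/2})^d-1\big)^{1/2}\le\delta .$$

The vector $\chi_F$ is a function of $Y$. So, at a cost of $\delta$ for each of the two distributions of $z$, we may replace the other $\chi_b$ by independent uniform signs. After this replacement the distribution of $(Y,T)$ depends only on that of $z_F$, which is within $\delta$ of uniform by Lemma 2(iii). The distance is thus at most $3\delta$ on each piece, and at most $5\delta$ in total. ∎

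### 6.3 The lower bound

**Theorem 5** (Space Complexity). *There are absolute constants $C,\varepsilon_0>0$ such that, for $m\ge C\log n$ and $n^{-1/14}\le\varepsilon\le\varepsilon_0$, the least number of bits of an $\varepsilon$-oracle is*
$$\Theta\big(n\cdot\min\{m,\varepsilon^{-2}\log n\}\cdot\log(1/\varepsilon)\big).$$

*Proof.* The upper bound is Proposition 2(i). For the lower bound, take an oracle with $B$ bits and error $\delta$. Let $c_0$ be a small absolute constant, fixed in Step 4, and put
$$d=\lfloor c_0\kappa\rfloor,\qquad\ell=\lfloor\tfrac13\log_2n\rfloor,\qquad L=\lfloor\log_2(c_0/\varepsilon)\rfloor,\qquad c_j=2^{-j}\sqrt d .$$
Note that $d\le n^{1/7}$ and $n\ge\varepsilon_0^{-14}$. Taking $C$ large and $\varepsilon_0$ small in terms of $c_0$, we have $d\ge d_0$, $2^{\ell/2}\ge d/\delta^2$ and $L\ge\frac12\log_2(1/\varepsilon)$. Let $U$ and $\nu$ be given by Lemma 2.

The *secrets* $X^{ij}$, for $i\le\lfloor n/2\rfloor$ and $1\le j\le L$, are independent and uniform in $(\mathbb F_2^\ell)^d$. We store them at geometrically decreasing scales and reveal the larger scales to the querier, a device used for norm estimation in [17].

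**Step 1: the points.** Take orthonormal vectors
$$\mathbf t_i,\quad\mathbf e_{j,b,x},\quad\mathbf f_{b,y,\sigma},\quad\mathbf h_b,\quad\mathbf s_0,\dots,\mathbf s_L,\quad\mathbf s',\quad\mathbf s'',$$
where $b\le d$, $x,y\in\mathbb F_2^\ell$ and $\sigma=\pm1$. Identify $\mathbb R^d$ with the span of the $\mathbf h_b$. For $X\in(\mathbb F_2^\ell)^d$ let $E_j(X)=\frac1d\sum_b\mathbf e_{j,b,X_b}$, a vector of norm $1/\sqrt d$. The set $S$ consists of the origin and the following points, for all values of the indices:
$$\begin{aligned}
&\text{data points:}&&v_i=\mathbf s_0+\mathbf t_i-\textstyle\sum_{j=1}^Lc_jE_j(X^{ij}),\\
&\text{absorbers:}&&\mathbf s_0+\mathbf s_j+\mathbf e_{j,b,x},\\
&\text{converters:}&&\mathbf s_0+\mathbf s'+\mathbf e_{j,b,x}+\mathbf f_{b,y,\sigma}+\sigma(-1)^{x\cdot y}\mathbf h_b,\\
&\text{test points:}&&\mathbf s_0+\mathbf s''-u,\qquad u\in U.
\end{aligned}$$
All these points have norm between $1$ and $\sqrt5$. Moreover $|S|\le1+n/2+3Ld4^\ell+2d^6\le n$. The dimension will be reduced in Step 4.

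**Step 2: the queries.** Fix $i,j$ and write $X=X^{ij}$. Given $Y\in(\mathbb F_2^\ell)^d$ and $z\in\{\pm1\}^d$, define $T$ by (2), and put
$$\begin{aligned}
P={}&\sum_{j'>j}2^{j-j'}\big(\mathbf s_0+\mathbf s_{j'}+E_{j'}(X^{ij'})\big)\\
&+\frac1d\sum_b\big(\mathbf s_0+\mathbf s'+\mathbf e_{j,b,X_b}+\mathbf f_{b,Y_b,T_b}+z_b\mathbf h_b\big)+\big(\mathbf s_0+\mathbf s''-z/d\big).
\end{aligned}\tag{3}$$
Then $\|P\|\le6$. The query is
$$p=\lambda\,(v_i/c_j+P),\qquad\lambda=(3+1/c_j)^{-1}.$$
In $p$, all the $\mathbf h_b$ cancel, and so do all the $\mathbf e_{j',b,x}$ with $j'\ge j$. Therefore:

(a) *The query $p$ is determined by $i$, $j$, $X^{i1},\dots,X^{i,j-1}$, $Y$ and $T$.*

The first term of (3) is a nonnegative combination of absorbers with total weight less than one. The second is an average of converters. If $z/d\in conv(U)$, the third is a convex combination of test points. Since $0\in S$, we obtain:

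(b) *If $z/d\in conv(U)$, then $p\in conv(S)$.*

**Step 3: a separating vector.** Let $\theta=1/20$ and
$$\phi=2\sum_b\mathbf e_{j,b,X_b}+2\sum_b\mathbf f_{b,Y_b,T_b}-z+(2c_j+\theta)\mathbf t_i-\theta\mathbf s_0-2\mathbf s_j-3\mathbf s'-\tfrac45\mathbf s''.$$
Since $2c_j\le\sqrt d$, we have $\|\phi\|\le4\sqrt d$. Suppose $\max_{u\in U}z^Tu\le4/5$. We claim
$$\phi^Tv_i=0,\qquad\phi^Tv\le-\theta\quad(v\in S\setminus\{0,v_i\}),\qquad\phi^TP\ge\theta.\tag{4}$$
The values of $\phi$ on the points are as follows.

- On $v_i$ the value is $-\theta+(2c_j+\theta)-2c_j=0$. On another data point it is $-\theta$ minus a nonnegative number.
- On an absorber of scale $j$ it is at most $-\theta-2+2$. On the other absorbers it is $-\theta$.
- On a converter appearing in (3) it is $-\theta-3+2+2-1=-\theta$. Any other converter receives at most one of the two terms $2$, so the value is at most $-\theta-3+2+1=-\theta$.
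- On a test point it is $-\theta-4/5+z^Tu\le-\theta$.

Finally, the three terms of (3) contribute at least $-\theta$, $-\theta$ and $-\theta+1/5$. Their sum is $\theta$, which proves (4).

**Step 4: projection to $\mathbb R^m$.** Let $\Pi$ be a Gaussian matrix with $m$ rows, independent of everything else. Apply Theorem 2(ii) to $S\cup\{\phi,P\}$ with $M=n+2$. Its conclusion holds with probability at least $1-1/n$, with $\zeta=O(\sqrt{c_0/d})$. Assume it holds. Then $\Pi S/4$ lies in the unit ball, and
$$(\Pi\phi)^T\Pi a=\phi^Ta+O(\sqrt{c_0})\qquad(a\in S\cup\{P\}).$$

The coefficient $1/c_j$ of $v_i$ may be large, so we remove the error on $v_i$ exactly. Put
$$\psi=\Pi\phi-\frac{(\Pi\phi)^T\Pi v_i}{\|\Pi v_i\|^2}\,\Pi v_i .$$
Since $\phi^Tv_i=0$, the correction has norm $O(\sqrt{c_0})$. For small $c_0$ we get $\|\psi\|\le6\sqrt d$, $\psi^T\Pi v_i=0$, and $|\psi^T\Pi a-\phi^Ta|\le\theta/2$ for all $a\in S\cup\{P\}$.

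When (4) holds, it follows that $\psi^T\Pi v\le0$ for all $v\in S$, while $\psi^T\Pi p\ge\lambda\theta/2$. Hence
$$dist\big(\Pi p/4,\ conv(\Pi S/4)\big)\ge\frac{\lambda\theta}{48\sqrt d}=\frac1{960(3\sqrt d+2^j)}\ge\frac{\varepsilon}{960(3\sqrt{c_0}+c_0)} .$$
Fix $c_0$ so that, in addition, the last denominator is at most one. We have shown:

(c) *If $\max_{u\in U}z^Tu\le4/5$, then $\Pi p/4$ is at distance at least $\varepsilon$ from $conv(\Pi S/4)$.*

**Step 5: counting information.** Let $\Gamma$ be the oracle's encoding of $\Pi S/4$, or a fixed string if this set leaves the unit ball. Let $\omega$ consist of $\Pi$ and the oracle's random string. Put
$$W^{ij}=(\omega,\Gamma,X^{i1},\dots,X^{i,j-1}).$$
The secrets are independent of each other and of $\omega$. So the chain rule gives
$$\sum_{i,j}I(X^{ij};W^{ij})=\sum_iI(X^{i1},\dots,X^{iL};\Gamma\mid\omega)\le H(\Gamma\mid\omega)\le B.\tag{5}$$

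Fix $i,j$, and draw $Y$ and $z$ as in Lemma 3. By (a), the oracle's answer to $\Pi p/4$ is a function of $(W^{ij},Y,T)$. If $z$ is drawn from $\nu$, then by (b) and Lemma 2(i) the answer is "in" with probability at least $1-2\delta-1/n$. If $z$ is uniform, then by (c) and Lemma 2(ii) the answer is "out" with at least the same probability.

The two distributions of $(W^{ij},Y,T)$ are therefore more than $5\delta$ apart. Lemma 3 implies $I(X^{ij};W^{ij})>10^{-6}d\ell$. This holds for every $i,j$, so (5) gives
$$B=\Omega(nLd\ell)=\Omega(n\kappa\log n\log(1/\varepsilon)).\qquad∎$$

The bound also applies to Spherical-CHM, where the query is the origin and the points arrive in a stream.

**Corollary 1.** *Under the hypotheses of Theorem 5, suppose a randomized algorithm makes one pass over $n+1$ unit vectors in $\mathbb R^{m+1}$. Suppose it decides, with probability at least $2/3$, whether their convex hull contains the origin or is at distance at least $\varepsilon/4$ from it. Then it uses $\Omega(n\kappa\log n\log(1/\varepsilon))$ bits of memory.*

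*Proof.* Feed it the normalized vectors $(v,1)$, $v\in S$, and take its memory as the encoding of $S$. On a query $p$, answer "out" if $\|p\|>1$. Otherwise feed it the normalized vector $-(p,1)$.

If $p\in conv(S)$, the hull contains the origin. If $p$ is far, some unit $u$ satisfies $u^T(p-v)\ge\varepsilon$ for all $v\in S$. Then $(-u,\ u^Tp-\varepsilon/2)$ has inner product at least $\varepsilon/2$ with each $(v,1)$ and with $-(p,1)$. All these vectors have norm at most $\sqrt2$, so the distance after normalization is at least $\varepsilon/4$. We have built an $\varepsilon$-oracle. ∎

## 7 Spherical-TA with Sublinear Query Time

From now on we count arithmetic operations and real words.

**Definition 2.** A *spherical $\varepsilon$-query* at $p\notin S$ returns either a convex combination of the $\widehat v_i$ with norm at most $\varepsilon$, or a unit vector $u$ with $u^T(v-p)<0$ for all $v\in S$.

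By Theorem 1, this solves CHM. The obstacle to preprocessing is that every $\widehat v_i$ depends on $p$. We overcome it by normalizing around a data point near $p$.

An *$\eta$-extreme point query* on a subset $Z$ of the unit ball, in direction $a\ne0$, returns $y\in Z$ with $a^Ty\ge\max_{y'\in Z}a^Ty'-\eta\|a\|$. As in [21], lift each $y$ to $(y,\sqrt{1-\|y\|^2})$. Its squared distance from $(a/\|a\|,0)$ is $2-2a^Ty/\|a\|\le4$. For $\eta\le1$ we have $(1+\eta/6)^2\le1+\eta/2$, so a $(1+\eta/6)$-approximate nearest neighbor answers the query.

**Lemma 4.** *From a set $V$ of $g$ points in $\mathbb R^m$ one can construct at most $2g^2$ auxiliary sets, each of at most $g$ points in the unit ball of $\mathbb R^{m+1}$, with the following property. Let $p\notin V$, let $x\in V$ be a $2$-approximate nearest neighbor of $p$, and let $u$ be a unit vector. Two $(\varepsilon/24)$-extreme point queries on auxiliary sets produce at most three candidates in $V$. If some $v^*\in V$ has $u^T(v^*-p)\ge0$, then some candidate $v$ has $u^T\widehat v\ge-\varepsilon/2$.*

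*Proof.* For each $x\in V$ and each nonzero distance $r$ from $x$ to a point of $V$, form
$$Near(x,r)=\Big\{\frac{v-x}r:\ \|v-x\|\le r\Big\},\qquad Far(x,r)=\Big\{\frac{(v-x,\ r)}{2\|v-x\|}:\ \|v-x\|\ge r\Big\},$$
where $v$ ranges over $V$. Put $\eta=\varepsilon/24$ and $h=\|p-x\|$. Every $v\in V$ satisfies
$$h\le2\|v-p\|,\qquad\|v-x\|\le3\|v-p\|.\tag{6}$$

Among the distances stored for $x$, let $r_-$ be the largest that is at most $h$, and $r_+$ the smallest that exceeds $h$. Query $Near(x,r_-)$ in direction $u$. Query $Far(x,r_+)$ in direction $a=(u,\ u^T(x-p)/r_+)$, which has norm at most $2$. Omit a query if its radius does not exist. The candidates are $x$ and the points corresponding to the answers.

If $v^*=x$, we are done. If $0<\|v^*-x\|\le h$, the first answer $v$ satisfies, by (6),
$$u^T(v-p)\ge u^T(v^*-p)-\eta r_-\ge-2\eta\|v-p\|.$$
Otherwise $v^*$ is represented in $Far(x,r_+)$. The inner product of $a$ with the image of a point $v$ is $u^T(v-p)/(2\|v-x\|)$, and this is nonnegative at $v^*$. So the second answer satisfies, again by (6),
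$$u^T(v-p)\ge-4\eta\|v-x\|\ge-12\eta\|v-p\|=-\tfrac\varepsilon2\|v-p\|.\qquad∎$$

### 7.1 Algorithm description

In preprocessing, split $S$ into $\lceil n/g\rceil$ groups of at most $g$ points. Build the structure of Theorem 3(i) for each group and for each of its lifted auxiliary sets.

> **Algorithm 1.** Spherical-TA with stored pivots $(p,\varepsilon)$
>
> **Step 0.** Find a $2$-approximate nearest neighbor of $p$ in each group. If one equals $p$, report $p\in S$ and stop. Otherwise set $p'=\widehat v_1$.
>
> **Step 1.** If $\|p'\|\le\varepsilon$, output $p'$ with its coefficients and stop.
>
> **Step 2.** Set $u=-p'/\|p'\|$. Collect the candidates of Lemma 4 from all groups.
>
> **Step 3.** If a candidate has $u^T\widehat v\ge-\varepsilon/2$, set $p'\leftarrow Nearest(0;p'\widehat v)$ and go to Step 1.
>
> **Step 4.** Output $u$ as a separating direction.

**Theorem 6** (Sublinear Queries). *Fix $\varepsilon\in(0,1)$ and $\sigma>0$. Any $n$ points in $\mathbb R^m$ can be preprocessed in polynomial time into space $mn^{1+\sigma+o(1)}$, so that each fixed spherical $\varepsilon$-query is answered with probability at least $1-1/n$ in time $mn^{\rho+o(1)}$, where*
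$$\rho=\max\Big\{0,\ 1-\frac{\varepsilon}{432}\min\{\sigma,\sqrt\sigma\}\Big\}.$$
*In particular, space $mn^{O(1/\varepsilon^2)}$ gives query time $mn^{o(1)}$.*

*Proof.* Suppose all nearest neighbor searches succeed. A point accepted in Step 3 satisfies $p'^T\widehat v\le\varepsilon\|p'\|/2\le\|p'\|^2/2$, so it is a pivot. By Proposition 1 there are $O(1/\varepsilon^2)$ iterations. If Step 4 is reached, Lemma 4 shows that $u^T(v-p)<0$ for all $v\in S$.

Use independent copies of the structures for Step 0 and for each iteration. Each search is then independent of the randomness of the structure that answers it. With $O(\log n)$ repetitions, all searches succeed with probability at least $1-1/n$.

Take $c=1+\varepsilon/144$ and $\theta=1-c^{-2}\ge\varepsilon/144$. The condition of Theorem 3(i) reads $\sqrt{\rho_q}+\theta\sqrt{\rho_u}\ge\sqrt{1-\theta^2}$. It holds for $\rho_q=\max\{0,1-\theta\sqrt{\rho_u}\}$. Up to factors $mn^{o(1)}$, the space is $ng^{2+\rho_u}$ and the query time is $ng^{\rho_q-1}$.

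If $\sigma\ge3$, take $g=n$ and $\rho_u=\sigma-2\ge\sigma/3$. If $\sigma<3$, take $g=\lceil n^{\sigma/3}\rceil$ and $\rho_u=1$. Both choices give the stated bounds. ∎

## 8 Computing All Vertices in Subquadratic Time

**Definition 3** [7, 16]. Scale $S$ so that its diameter is at most one. The hull $conv(S)$ is *$\gamma$-robust* if every vertex is at distance at least $\gamma$ from the convex hull of the other vertices.

If there are $K$ vertices, the All Vertex Triangle Algorithm (AVTA) [7] finds them in $O(nK(m+\gamma^{-2}))$ operations. Clarkson's method [9] also has a term $nK$. For constant $\gamma$, $K$ can be of order $n$ already in dimension $O(\log n)$, and these bounds are then quadratic. The subquadratic bounds known in fixed dimension [18] have exponents that tend to $2$ as $m$ grows.

**Lemma 5.** *If $conv(S)$ is $\gamma$-robust and $p$ is a vertex, there is a unit vector $a_p$ with $a_p^T(v-p)\ge\gamma\|v-p\|$ for all $v\in S$.*

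*Proof.* Let $w_1,w_2,\dots$ be the other vertices. By separation, some unit $a_p$ satisfies $a_p^T(w_i-p)\ge\gamma$ for all $i$. Write $v-p=\sum\lambda_i(w_i-p)$ with $\lambda_i\ge0$. Then $a_p^T(v-p)\ge\gamma\sum\lambda_i\ge\gamma\|v-p\|$. ∎

**Theorem 7** (Irredundancy). *Fix $\gamma\in(0,1/2)$. Given $n$ distinct points in $\mathbb R^m$ whose convex hull is $\gamma$-robust, a randomized algorithm computes the exact set of vertices, with probability $1-O(1/n)$, in time*
$$O(mn\log n+n^{2-\tau}),\qquad\tau=\Omega\big(\gamma^{1/3}/\log(1/\gamma)\big).$$

*Proof.* First project to dimension $O(\gamma^{-2}\log n)$, in time $O(mn\log n)$. Apply Theorem 2(ii), with $\zeta\le\gamma/10$, to the vectors $a_p$ and the normalized differences of points of $S$. The points remain distinct, and the conclusion of Lemma 5 remains true with $0.8\gamma$ in place of $\gamma$. A redundant point remains in the hull of the others.

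Put $\varepsilon=\gamma/2$. For each $p\in S$ make a spherical $\varepsilon$-query against $S\setminus\{p\}$. If $p$ is a vertex, every convex combination of the $\widehat v$ has norm at least $0.8\gamma>\varepsilon$, so the query returns a separating direction. If $p$ is redundant, no such direction exists. Thus the queries identify the vertices exactly.

Run the $n$ instances of Algorithm 1 in parallel, starting each from a point other than its query. Use groups of size $g=\lfloor n^\beta\rfloor$, where $\beta\le1/3$ is an absolute constant. The group containing $p$ is scanned directly. For Step 0 in the other groups, use Theorem 3(i) with $c=2$ and $\rho_q=\rho_u=1/7$. For small $\beta$, building these structures takes $O(n^{3/2})$ time in total. All the searches take $n^2g^{-6/7+o(1)}$ time.

In one iteration, a group receives at most $2n$ extreme point queries, spread over at most $2g^2$ auxiliary sets. Divide the queries for each set into batches of at most $g$. This gives at most $2n/g+2g^2=O(n/g)$ batches per group.

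Answer each batch by Theorem 3(ii), with $\eta$ a small constant multiple of $\gamma$ and with $O(\log n)$ repetitions. Only additive accuracy is needed, so the lifted unit vectors may first be rounded to a grid with $\Delta=\mathrm{polylog}(n)$. We may assume $\tau_0\le1/2$.

There are $O(1)$ iterations and $O(n/g)$ groups. So the batches cost $(n/g)^2g^{2-\tau_0}\,\mathrm{polylog}(n)$ in total. This dominates Step 0, the direct scans and the construction of the auxiliary sets. Take $\tau=\beta\tau_0/2$. ∎

## 9 Concluding Remarks

We have determined the number of bits needed by a CHM oracle up to a constant factor, and the table size needed for a constant number of probes up to a constant in the exponent. In both, the dependence on $1/\varepsilon^2$ belongs to the problem. We have also shown that spherical normalization is compatible with sublinear queries, and that it gives an exact subquadratic algorithm for robust irredundancy. These algorithmic gains are asymptotic, and we have not tested them experimentally.

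Several questions remain open. The restriction $\varepsilon\ge n^{-1/14}$ was not optimized, and we do not know whether Theorem 5 extends to $\varepsilon$ near $n^{-1/2}$. Theorem 4 gives no useful bound once $t$ is much larger than $1/\varepsilon^2$, so we do not claim that the exponents in Theorems 6 and 7 are optimal. Finally, when $\varepsilon$ is polynomially small in $n$, it is open whether polynomial preprocessing allows query time close to $(n+m)/\varepsilon$, the bound suggested by [16].
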